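# Equality in the Moreau–Rockafellar Formula for Lipschitz Integrands: Medial Limits and a Converse to Rademacher's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(x)=\int_T f_t(x)\,d\mu(t)$, where the $f_t$ are Lipschitz functions, with an integrable Lipschitz bound, on a real Banach space $X\ne\{0\}$. Without regularity, the inclusion $\partial^\uparrow F(z)\subseteq\int_T\partial^\uparrow f_t(z)\,d\mu(t)$ may be strict. We ask whether one can choose a subgradient $Df(z)\in\partial^\uparrow f(z)$ for every Lipschitz function $f$ so that

$$DF(z)=\int_T Df_t(z)\,d\mu(t)\tag{$*$}$$

for all such integrands over all complete finite measure spaces. We prove that this is possible if and only if $X$ has density at most $\aleph_1$ and a medial limit exists. Thus the question is independent of ZFC for $X=\mathbb R$, and is equivalent to the continuum hypothesis for $X=L^\infty[0,1]$.

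We also prove a rigidity theorem in ZFC. Let $\nu$ be a finite Borel measure on a separable reflexive space. If a Borel choice of subgradients is additive $\nu$-almost everywhere, then every Lipschitz function is Gâteaux differentiable $\nu$-almost everywhere, and the choice agrees almost everywhere with the derivative. This theorem fails in $c_0$.

2020 MSC: 49J52, 28B20, 46G05, 03E35

Key words: generalized gradient, integral functional, medial limit, Gâteaux derivative, automatic continuity.

## 1. Introduction

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$. We study functionals

$$F(x)=\int_T f_t(x)\,d\mu(t),\qquad x\in X,\tag{1.1}$$

and the Moreau–Rockafellar inclusion

$$\partial^\uparrow F(z)\subseteq\int_T\partial^\uparrow f_t(z)\,d\mu(t),\tag{1.2}$$

where $\partial^\uparrow$ is the generalized gradient of Clarke and Rockafellar.

In 1972, Ioffe and Levin [13] treated convex integrands. Clarke [8, Theorem 2.7.2] obtained (1.2) for Lipschitz integrands when $T$ is countable or $X$ is separable. In 1996, Chen and Lai [6] replaced the Lipschitz condition by a one-sided bound and qualification conditions. Further extensions are due to Mordukhovich and Sagara [19] and to Correa, Hantoute and Pérez-Aros [9].

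In [6] and [8], equality in (1.2) is obtained for regular integrands. Some restriction is needed, as the pair $|x|$, $-|x|$ shows. Yet the reverse inclusion is the one needed to compute a subgradient of $F$ from subgradients of the $f_t$. Its failure motivates the smoothing method of Burke, Chen and Sun [5]. It is also the reason why sampled subgradients need not be subgradients on average, as Bolte, Le and Pauwels [4] point out.

We ask whether a smaller subgradient operator can satisfy (1.2) with equality for all Lipschitz integrands. Such an operator must be single-valued, and we call it an *exact rule*. The answer involves medial limits, which are generalized limits that commute with integration.

**(A)** An exact rule, valid over all complete finite measure spaces, exists if and only if $\operatorname{dens}X\le\aleph_1$ and a medial limit exists (Theorem 3.1). If $X$ is separable and a medial limit exists, then every Lipschitz integrand satisfies (Theorem 3.2)

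$$\partial^\uparrow F(z)=\Big\{\int_T Df_t(z)\,d\mu(t)\ \Big|\ D\text{ is an exact rule}\Big\}.\tag{1.3}$$

**(B)** Let $X$ be separable and reflexive, and let $\nu$ be a finite Borel measure on $X$. A Borel rule that is additive $\nu$-a.e. exists only if every Lipschitz function is Gâteaux differentiable $\nu$-a.e., and it is then the derivative $\nu$-a.e. If there is no medial limit, the same holds for all rules that are exact $\nu$-a.e., Borel or not (Theorem 4.1).

Several earlier constructions are related to (A). Lindenstrauss [17] used invariant means to project the Lipschitz functions linearly onto $X^*$, a method which respects finite sums. For separable $X$, Godefroy and Kalton [11] obtained a weak\*-continuous projection by averaging over a cube. It commutes with integrals, but it works at a fixed scale and need not give a subgradient at a prescribed point. Nesterov's lexicographic derivative [20] gives subgradients for functions that have iterated directional derivatives. Our construction combines cube averages and lexicographic scales with Mokobodzki's medial limits [18].

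The closest result to (B) is the converse of Rademacher's theorem, proved by De Philippis and Rindler [10] using the work of Alberti and Marchese [2]. Combined with their theorem, (B) extends that converse from the classical derivative to every additive Borel choice of subgradients on $\mathbb R^n$. In the theory of derivations of Weaver [24] and Schioppa [21], weak\* continuity is an axiom; closability is studied in [1]. Here continuity has to be proved. Kochanek and Pernecká [15] obtained it for pointwise limits of sequences of weak\*-continuous functionals, over compact subsets of superreflexive spaces. We deduce it from measurability by testing on series, an idea from Christensen [7] and Godefroy and Talagrand [12].

Section 2 contains the definitions and explains why we restrict ourselves to Lipschitz integrands. Section 3 proves (A). Section 4 proves (B) and shows that it fails in $c_0$.

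## 2. Subgradient Rules and Medial Limits

Let $\operatorname{Lip}(X)$ be the space of real Lipschitz functions on $X$, and let $\operatorname{Lip}f$ be the Lipschitz constant of $f$. For $f\in\operatorname{Lip}(X)$,

$$f^\circ(x;v)=\limsup_{y\to x,\ \tau\downarrow0}\frac{f(y+\tau v)-f(y)}{\tau},\qquad \partial^\uparrow f(x)=\{\zeta\in X^*\mid \zeta\le f^\circ(x;\cdot)\}.$$

We use the following facts from [8, Chapter 2]. The function $f^\circ(x;v)$ is sublinear in $v$, upper semicontinuous in $x$, and at most $\|v\|\operatorname{Lip}f$ in absolute value. The Gâteaux derivative $\nabla f(x)$ belongs to $\partial^\uparrow f(x)$ when it exists, and is its only element when $f$ is $C^1$ near $x$. For convex $f$, the set $\partial^\uparrow f(x)$ is the usual subdifferential.

**Definition 2.1.** A ***Lipschitz integrand*** is a family $f_t\in\operatorname{Lip}(X)$, indexed by a complete finite measure space $(T,\Sigma,\mu)$, such that $t\mapsto f_t(x)$ is integrable for every $x$, and $\operatorname{Lip}f_t\le K(t)$ for some integrable $K:T\to[0,\infty)$.

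The letter $F$ denotes the associated functional (1.1). Integrals of $X^*$-valued maps are taken in the weak\* sense. The integral of a set-valued map is the set of integrals of its weak\*-integrable almost everywhere selections.

**Definition 2.2.** A ***rule*** $D$ assigns an element $Df(x)\in\partial^\uparrow f(x)$ to each $f\in\operatorname{Lip}(X)$ and $x\in X$. It is ***exact at*** $z$ if, for every Lipschitz integrand, the functions $t\mapsto\langle Df_t(z),v\rangle$, $v\in X$, are measurable and

$$\int_T Df_t(z)\,d\mu(t)\in\partial^\uparrow F(z).\tag{2.1}$$

It is ***exact*** if it is exact at every point.

**Proposition 2.1.** *If $D$ is exact at $z$, then $f\mapsto Df(z)$ is linear and $(*)$ holds for every Lipschitz integrand.*

**Proof.** Adjoin to $T$ an atom of mass one carrying the function $-F$. The new integral functional is zero, so (2.1) gives
$$\int_T Df_t(z)\,d\mu(t)+D(-F)(z)=0.$$
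For a one-point probability space this reads $D(-f)(z)=-Df(z)$. Hence $(*)$ holds. Taking $T$ finite now gives linearity. Q.E.D.

**Remark 2.1.** Suppose that an operator $\partial^\sharp$ satisfies $\emptyset\ne\partial^\sharp f(z)\subseteq\partial^\uparrow f(z)$, and that $\partial^\sharp F(z)=\int_T\partial^\sharp f_t(z)\,d\mu$ for all Lipschitz integrands. Then $\partial^\sharp f(z)+\partial^\sharp(-f)(z)=\{0\}$, so its values are singletons. They define a rule that is exact at $z$. Thus nothing is lost by considering only single-valued operators.

**Remark 2.2.** Property (2.1) is impossible on the non-Lipschitz class of [6]. Consider $f_1(x)=\sqrt{\max(x,0)}$, which occurs in the example there, and $f_2(x)=-f_1(-x)$. Both are continuous and nondecreasing, and both have generalized gradient $[0,\infty)$ at $0$. Their sum $\operatorname{sgn}(x)\sqrt{|x|}$ has empty generalized gradient at $0$.

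**Definition 2.3.** A bounded linear functional $\varphi$ on $\ell^\infty$ ***commutes with integrals*** if, for every complete finite measure space and every uniformly bounded sequence of measurable functions $u_k$, the function $t\mapsto\varphi((u_k(t))_k)$ is measurable and

$$\int_T\varphi\big((u_k(t))_k\big)\,d\mu(t)=\varphi\Big(\Big(\int_Tu_k\,d\mu\Big)_k\Big).\tag{2.2}$$

A ***medial limit*** is such a functional $m$ with $\liminf a_k\le m(a)\le\limsup a_k$ for all $a\in\ell^\infty$. We write $m_k(a_k)$ for $m(a)$.

Formula (2.2) remains true when $|u_k|\le K$ with $K$ finite and integrable: apply it to $u_k/(1+K)$ and the measure $(1+K)\mu$.

Mokobodzki [18] and Christensen [7] proved that the continuum hypothesis implies the existence of a medial limit. Larson [16] proved that the filter dichotomy, which is consistent with ZFC, excludes every universally measurable finitely additive probability on $\mathbb N$ that vanishes on singletons. In particular it excludes medial limits. All consistency statements are relative to the consistency of ZFC.

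The next proposition is a standard consequence of these ideas (compare [7]).

**Proposition 2.2.** *Let $\varphi$ be a bounded linear functional on $\ell^\infty$. Suppose that either*

(i) *$\varphi$ is Borel on $[-1,1]^{\mathbb N}$ with the product topology, or*

(ii) *$\varphi$ commutes with integrals and no medial limit exists.*

*Then $\varphi(a)=\sum_k a_k\varphi(\mathbf 1_{\{k\}})$ for all $a\in\ell^\infty$.*

**Proof.** The series defines a functional that is Borel and commutes with integrals. Subtract it from $\varphi$. The difference $\psi$ satisfies the same hypothesis as $\varphi$ and vanishes on $c_0$. Suppose that $\psi\ne0$.

Let $|\psi|$ be its modulus, so that $|\psi|(a)=\sup\{\psi(b)\mid |b|\le a\}$ for $a\ge0$. The functional $m=|\psi|/\|\psi\|$ is positive, vanishes on $c_0$, and satisfies $m(\mathbf 1)=1$. Hence it lies between $\liminf$ and $\limsup$.

If $\|b\|_\infty\le1$, then $a\mapsto|\psi|(a)-\psi(ba)$ is positive and has norm $\|\psi\|-\psi(b)$. So $|\psi|$ is a norm limit of functionals $a\mapsto\psi(ba)$. In case (ii) it follows that $m$ is a medial limit, a contradiction.

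In case (i), $m$ is Borel on $\{0,1\}^{\mathbb N}$ and invariant under finite changes. By the topological zero-one law [14, Theorem 8.47], it equals a constant $c$ on a comeager set $G$. For $q\ge2$ and $1\le i\le q$, the map $w\mapsto\mathbf 1_{\{k\mid w_k=i\}}$ from $\{1,\dots,q\}^{\mathbb N}$ to $\{0,1\}^{\mathbb N}$ is continuous and open. The $q$ preimages of $G$ are therefore comeager and have a common point. This gives $qc=1$ for both $q=2$ and $q=3$, a contradiction. Q.E.D.

We shall twice use the functions

$$\theta_k(s)=\int_0^s\mathbf 1_{I_k}(|r|)\,dr,\qquad I_1=(\tfrac12,\infty),\quad I_k=(2^{-k},2^{1-k}]\ \ (k\ge2).\tag{2.3}$$

Each $\theta_k$ vanishes near $0$. Also $\sum_k\theta_k(s)=s$ and $\sum_k|\theta_k(s)|=|s|$, and $\sum_ka_k\theta_k$ is $\|a\|_\infty$-Lipschitz.

## 3. Exact Rules on a Banach Space

Let $\operatorname{dens}X$ be the least cardinality of a dense subset of $X$. Our first main theorem is the following.

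**Theorem 3.1.** *The following statements are equivalent.*

(a) *There is an exact rule on $X$.*

(b) *There is a rule on $X$ that is exact at some point.*

(c) *A medial limit exists and $\operatorname{dens}X\le\aleph_1$.*

*When they hold, the exact rule can be chosen so that $Df(z)$ depends only on the germ of $f$ at $z$, and equals $\nabla f(z)$ whenever that derivative exists.*

**Remark 3.1.** Since this rule depends only on germs, it also applies to integrands that have an integrable Lipschitz bound only on a fixed neighborhood of $z$. The necessity of the density bound uses the fact that Definition 2.2 allows arbitrary complete finite measure spaces.

We need a coherent family of finite sets, of a kind familiar from Todorcevic [23].

**Lemma 3.1.** *There are finite sets $S(\alpha,k)$, for $\alpha<\omega_1$ and $k\ge1$, with largest element $\alpha$, such that for all $\alpha\le\beta<\omega_1$,*

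$$S(\beta,k)\cap[0,\alpha]=S(\alpha,k)\quad\text{for all sufficiently large }k.\tag{3.1}$$

**Proof.** Put $S(0,k)=\{0\}$, and suppose the sets are defined below $\beta>0$. Choose $\alpha_1\le\alpha_2\le\cdots<\beta$ so that every $\alpha<\beta$ is at most some $\alpha_i$. Choose $1=k_1<k_2<\cdots$ so that
$$S(\alpha_j,k)\cap[0,\alpha_i]=S(\alpha_i,k)\qquad(i\le j,\ k\ge k_j).$$
Set $S(\beta,k)=S(\alpha_j,k)\cup\{\beta\}$ for $k_j\le k<k_{j+1}$. If $\alpha\le\alpha_i$ and $k\ge k_i$, then $S(\beta,k)\cap[0,\alpha]=S(\alpha_i,k)\cap[0,\alpha]$. This equals $S(\alpha,k)$ for large $k$. Q.E.D.

***Proof of Theorem* 3.1.** Clearly (a) implies (b). We prove the remaining implications in three steps.

*Step 1: (c) implies (a).* Fix a medial limit $m$ and unit vectors $(e_\alpha)_{\alpha<\omega_1}$ with dense linear span. Repetitions are allowed. Given $z\in X$ and an $L$-Lipschitz function $f$, put

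$$g(y)=m_j\big(j[f(z+y/j)-f(z)]\big),\qquad y\in X.\tag{3.2}$$

Since $m\le\limsup$, we have

$$g(y+v)-g(y)\le f^\circ(z;v)\qquad\text{for all }y,v\in X.\tag{3.3}$$

In particular, $g$ is $L$-Lipschitz.

Fix $\beta$ and $k$. Write $S(\beta,k)=\{\gamma_1<\dots<\gamma_p\}$ and $r=1/(k+1)$, and define
$$G(s)=g\Big(\sum_{i=1}^p s_ie_{\gamma_i}\Big)\quad\text{on}\quad Q=\prod_{i=1}^p[0,r^i].$$
For $\alpha=\gamma_i$, let $A^\beta_{\alpha,k}$ be the mean of $\partial_iG$ over $Q$. Equivalently, it is the mean, over the other coordinates, of

$$r^{-i}\big(G|_{s_i=r^i}-G|_{s_i=0}\big).\tag{3.4}$$

Thus $|A^\beta_{\alpha,k}|\le L$. Replacing $s_{i+1},\dots,s_p$ by zero changes $G$ by at most $L\sum_{j>i}r^j=Lr^i/k$. By (3.1) and (3.4), for fixed $\alpha\le\beta$ and large $k$,

$$|A^\beta_{\alpha,k}-A^\alpha_{\alpha,k}|\le 2L/k.\tag{3.5}$$

Put $d_\alpha=m_k(A^\alpha_{\alpha,k})$. Let $v=\sum c_\alpha e_\alpha$ be a finite combination, and let $\beta$ be at least as large as all its indices. For large $k$ these indices belong to $S(\beta,k)$. Apply (3.3) at the points of differentiability of $G$ and average over $Q$. This gives $\sum c_\alpha A^\beta_{\alpha,k}\le f^\circ(z;v)$. By (3.5),

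$$\sum c_\alpha d_\alpha\le f^\circ\Big(z;\sum c_\alpha e_\alpha\Big)\le L\Big\|\sum c_\alpha e_\alpha\Big\|.\tag{3.6}$$

Hence $e_\alpha\mapsto d_\alpha$ extends to a well-defined continuous linear functional $Df(z)$, and $Df(z)\in\partial^\uparrow f(z)$.

The function $g$ depends only on the germ of $f$ at $z$. If $\nabla f(z)$ exists, then $g=\nabla f(z)$, and so $Df(z)=\nabla f(z)$.

Now let $(f_t)$ be a Lipschitz integrand. We passed from $f$ to $d_\alpha$ by a medial limit, the mean of (3.4), and a second medial limit. Each operation preserves measurability in $t$ and commutes with $\int_T d\mu$. For the medial limits this is (2.2). For the mean it follows from dominated convergence, since the mean is a limit of Riemann sums bounded by $K(t)$. Therefore
$$\langle DF(z),v\rangle=\int_T\langle Df_t(z),v\rangle\,d\mu(t)$$
for $v=e_\alpha$, with a measurable integrand. Linearity and dominated convergence extend this to all $v\in X$.

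*Step 2: (b) implies that a medial limit exists.* After a translation, we may assume that $D$ is exact at $0$. Write $Df$ for $Df(0)$. Choose $\ell\in X^*$ and $v\in X$ with $\ell(v)=1$. For $a\in\ell^\infty$, set
$$f_a=\sum_k a_k\,\theta_k\circ\ell,\qquad m(a)=\langle Df_a,v\rangle.$$
By Proposition 2.1, $m$ is linear. By (2.3), $m(a)\le f_a^\circ(0;v)\le\limsup a_k$. Applying this to $-a$ gives $m(a)\ge\liminf a_k$.

If $u=(u_k)$ is a uniformly bounded sequence of measurable functions, then $f_{u(t)}$ is a Lipschitz integrand with integral $f_{\int u\,d\mu}$. Thus $(*)$ gives (2.2), and $m$ is a medial limit.

*Step 3: (b) implies $\operatorname{dens}X\le\aleph_1$.* We first claim that each $v\in X$ belongs to a closed separable subspace $Y_v$ such that

$$f|_{Y_v}=0\quad\Longrightarrow\quad\langle Df,v\rangle=0.\tag{3.7}$$

Let $T$ be the set of closed separable subspaces of $X$. Call a subset of $T$ large if it contains $\{Y\mid Y\supseteq Y_0\}$ for some $Y_0\in T$. Countable intersections of large sets are large. Giving large sets measure one and their complements measure zero therefore defines a complete probability space.

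Suppose the claim fails for $v$. By linearity, for each $Y\in T$ there is a $1$-Lipschitz function $f_Y$ that vanishes on $Y$ and satisfies $\langle Df_Y,v\rangle>0$. For every $x$, we have $f_Y(x)=0$ on a large set. So $(f_Y)$ is a Lipschitz integrand with $F=0$, although $\int_T\langle Df_Y,v\rangle\,d\mu>0$. This contradiction proves (3.7).

Suppose now that $\operatorname{dens}X\ge\aleph_2$. Choose a set $V$ of $\aleph_1$ vectors at mutual distances at least one, and let $Z$ be the closed span of $\bigcup_{v\in V}Y_v$. It has density at most $\aleph_1$, hence infinite codimension. Choose $w_1,w_2\in X$ and $\ell_1,\ell_2\in Z^\perp$ with $\ell_i(w_j)=\delta_{ij}$.

The space $W=\overline{Y_{w_1}+Y_{w_2}}$ is separable, so there is $v\in V\setminus W$. Choose $\ell\in W^\perp$ with $\ell(v)=1$. Since $\ell=\ell^+-(-\ell)^+$,
$$\langle D\ell^+,v\rangle+\langle D(-\ell)^+,-v\rangle=1.$$
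Changing the signs of both $\ell$ and $v$ if necessary, and keeping $Y_v$, we may assume that $\langle D\ell^+,v\rangle\ge\frac12$.

Put $\ell_0=0$ and
$$p=\max(\ell_0,\ell_1,\ell_2),\qquad p_j=\max(p,\ell_j+\ell)\quad(j=0,1,2).$$
Then $p_j=\ell^+$ on $Z$ and $p_j=p$ on $W$. By (3.7), $\langle Dp_j,v\rangle\ge\frac12$, and the numbers $a_i=\langle Dp_j,w_i\rangle$ do not depend on $j$.

Each $Dp_j$ is a convex combination of $\ell_0,\ell_1,\ell_2$ and $\ell_j+\ell$. Evaluation at $v$ shows that the last coefficient is at least $\frac12$. For $j=1$ and $j=2$ this gives $a_1\ge\frac12$ and $a_2\ge\frac12$. For $j=0$ it gives $a_1+a_2\le\frac12$. This contradiction completes the proof. Q.E.D.

On a separable space, the exact rules recover the whole generalized gradient.

**Theorem 3.2.** *Let $X$ be separable and suppose that a medial limit exists. Then* (1.3) *holds for every Lipschitz integrand and every $z\in X$.*

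**Proof.** One inclusion is (2.1). For the other, let $\zeta\in\partial^\uparrow F(z)$. By Thibault's theorem [22], $\partial^\uparrow F(z)$ is the weak\*-closed convex hull of the weak\* limits of Gâteaux derivatives $\nabla F(y)$ as $y\to z$. Bounded subsets of $X^*$ are weak\* metrizable. Hence there are finite convex combinations
$$\sum_j\lambda_{kj}\nabla F(y_{kj})\xrightarrow{\,w^*\,}\zeta,\qquad\|y_{kj}-z\|<1/k.$$
Let $D$ be the rule constructed above. Define $D'f(x)=Df(x)$ for $x\ne z$, and
$$\langle D'f(z),v\rangle=m_k\Big(\sum_j\lambda_{kj}\langle Df(y_{kj}),v\rangle\Big).$$
Upper semicontinuity of $f^\circ(\cdot\,;v)$ shows that $D'$ is a rule. It is exact by (2.2) and the exactness of $D$. Finally, $\int_TD'f_t(z)\,d\mu=D'F(z)=\zeta$. Q.E.D.

**Corollary 3.3.** *The existence of an exact rule on $\mathbb R$, or equivalently on any nonzero separable Banach space, is independent of ZFC. The existence of an exact rule on $L^\infty[0,1]$ is equivalent to the continuum hypothesis.*

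**Proof.** Combine Theorem 3.1 with the results quoted after Definition 2.3 and the equality $\operatorname{dens}L^\infty[0,1]=2^{\aleph_0}$. Q.E.D.

## 4. Rules That Are Exact Almost Everywhere

In this section $X$ is separable and $\nu$ is a finite Borel measure on $X$. Give $\operatorname{Lip}(X)$ the $\sigma$-algebra generated by the point evaluations. The map $(f,x)\mapsto f(x)$ is then jointly measurable.

**Definition 4.1.** A rule $D$ is called

(i) ***Borel*** if $(f,x)\mapsto\langle Df(x),v\rangle$ is jointly measurable for every $v$;

(ii) ***additive $\nu$-a.e.*** if $D(f+g)=Df+Dg$ holds $\nu$-a.e. for each pair $f,g$;

(iii) ***exact $\nu$-a.e.*** if, for each Lipschitz integrand, the functions $(t,x)\mapsto\langle Df_t(x),v\rangle$ are measurable for the completion of $\mu\otimes\nu$, and (2.1) holds for $\nu$-almost every $z$.

The exceptional sets may depend on the functions. The proof of Proposition 2.1 shows that a rule as in (iii) satisfies $(*)$ $\nu$-a.e. In particular it is additive $\nu$-a.e.

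**Theorem 4.1.** *Let $X$ be separable and reflexive. The following statements are equivalent.*

(a) *Every $f\in\operatorname{Lip}(X)$ is Gâteaux differentiable $\nu$-a.e.*

(b) *Some Borel rule is exact $\nu$-a.e.*

(c) *Some Borel rule is additive $\nu$-a.e.*

*If no medial limit exists, they are also equivalent to*

(d) *Some rule is exact $\nu$-a.e.*

*Every rule as in* (c) *satisfies $Df=\nabla f$ $\nu$-a.e. for each $f$. If no medial limit exists, so does every rule as in* (d).

We prepare the proof with four lemmas. The first three use the following assumption.

**Assumption 4.1.** The space $X$ is separable and reflexive. Either $D$ is Borel and additive $\nu$-a.e., or $D$ is exact $\nu$-a.e. and no medial limit exists.

Fix $v\in X$. For a Borel set $E$, put
$$\Lambda_E(f)=\int_E\langle Df(x),v\rangle\,d\nu(x).$$
This functional is additive and satisfies $|\Lambda_E(f)|\le\nu(E)\|v\|\operatorname{Lip}f$. Hence it is linear.

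**Lemma 4.1.** *Let Assumption* 4.1 *hold.*

(i) *Suppose that $\sum_k|h_k(x)|<\infty$ for all $x$, and that the functions $h_a=\sum_ka_kh_k$, $\|a\|_\infty\le1$, have a common Lipschitz constant. Then $\Lambda_E(\sum_kh_k)=\sum_k\Lambda_E(h_k)$.*

(ii) *If $h\in\operatorname{Lip}(X)$ vanishes on $E$, then $\Lambda_E(h)=0$.*

**Proof.** (i) The functional $\varphi(a)=\Lambda_E(h_a)$ is bounded and linear on $\ell^\infty$. If $D$ is Borel, then $\varphi$ is Borel on $[-1,1]^{\mathbb N}$ by Fubini's theorem. If $D$ is exact $\nu$-a.e., apply $(*)$ and Fubini's theorem to the integrand $h_{u(t)}$, whose integral is $h_{\int u\,d\mu}$. This shows that $\varphi$ commutes with integrals. In both cases Proposition 2.2 applies.

(ii) Apply (i) to $h_k=\theta_k\circ h$. These functions have sum $h$. Each vanishes on a neighborhood of $E$, so $Dh_k=0$ on $E$. Q.E.D.

**Lemma 4.2.** *Let Assumption* 4.1 *hold. Suppose that $L$-Lipschitz $C^1$ functions $g_j$ converge pointwise to $f$, and that $\nabla g_j\to\xi$ in norm, uniformly on a nonempty compact set $E$. Then $\Lambda_E(f)=\int_E\langle\xi,v\rangle\,d\nu$.*

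**Proof.** The convergence $g_j\to f$ is uniform on $E$. Write $\rho(x)=\operatorname{dist}(x,E)$. We choose radii $r_k>0$ and a subsequence, again denoted $g_k$, in the order $r_1,g_1,r_2,g_2,\dots$. With $u_k=g_{k+1}-g_k$, we require

$$r_{k+1}\le r_k/4,\qquad \sup_E|g_k-f|\le r_k,\qquad\sup_E\|\nabla g_k-\xi\|\le2^{-k-1},\tag{4.1}$$

$$\|\nabla u_k(x)\|\le2^{-k}\quad\text{whenever }\rho(x)<r_{k+2}.\tag{4.2}$$

Condition (4.2) can be met because $r_{k+2}$ is chosen after $g_{k+1}$, and the open set $\{\|\nabla u_k\|<2^{-k}\}$ contains the compact set $E$.

Put
$$\chi_k=\min\{1,(2-2\rho/r_k)^+\},\qquad h_k=\chi_ku_k.$$
We have $\operatorname{Lip}u_k\le2L$ and $\operatorname{Lip}\chi_k\le2/r_k$. Also $|u_k|\le(2+2L)r_k$ where $\rho\le r_k$. Hence
$$|h_k|\le(2+2L)r_k,\qquad\operatorname{Lip}h_k\le C:=6L+4.$$

Consider the slope $\limsup_{y\to x}|h_k(y)-h_k(x)|/\|y-x\|$ at a point $x$. It is zero if $\rho(x)>r_k$. It is at most $2^{-k}$ if $\rho(x)<r_{k+2}$, by (4.2). The remaining case $r_{k+2}\le\rho(x)\le r_k$ occurs for at most three values of $k$. So the sum of the slopes is at most $3C+1$ everywhere.

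Integration along segments shows that all finite sums $\sum a_kh_k$ with $|a_k|\le1$ are $(3C+1)$-Lipschitz. The same then holds for infinite sums, and Lemma 4.1(i) applies.

On $E$ we have $f=g_1+\sum_kh_k$. Moreover $h_k=u_k$ near $E$, so $Dh_k=\nabla u_k$ on $E$. The two parts of Lemma 4.1 give
$$\Lambda_E(f)=\Lambda_E(g_1)+\sum_k\Lambda_E(h_k)=\lim_k\int_E\langle\nabla g_k,v\rangle\,d\nu=\int_E\langle\xi,v\rangle\,d\nu.$$
Q.E.D.

**Lemma 4.3.** *Let Assumption* 4.1 *hold. If $L$-Lipschitz functions $f_j$ converge pointwise to $f$, then $\Lambda_E(f_j)\to\Lambda_E(f)$ for every Borel set $E$.*

**Proof.** *Case 1: the $f_j$ are $C^1$.* Their gradients are bounded in the reflexive space $L^2(\nu;X^*)$. Let $\xi$ be the weak limit of a subsequence. By Mazur's lemma, there are convex combinations $g_j$ of $\{f_i\mid i\ge j\}$ with $\nabla g_j\to\xi$ in $L^2$. Passing to a subsequence, we may assume convergence $\nu$-a.e.

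By Egorov's theorem and inner regularity, the convergence is uniform on compact sets whose complements have arbitrarily small measure. Apply Lemma 4.2 to all compact subsets of these sets. It follows that $\langle\xi,v\rangle=\langle Df,v\rangle$ $\nu$-a.e. Since this holds for every weak subsequential limit, $\Lambda_E(f_j)\to\Lambda_E(f)$.

*Case 2: general $f_j$.* Fix a dense sequence $(x_p)$ in $X$. We first check that every $L$-Lipschitz function $h$ is a pointwise limit of $L$-Lipschitz $C^1$ functions. Using norming functionals, choose a linear contraction $P:X\to\ell^\infty_N$ that preserves the distances between $x_1,\dots,x_q$. The function
$$H(y)=\min_{p\le q}\big(h(x_p)+L\|y-Px_p\|_\infty\big)$$
is $L$-Lipschitz and satisfies $H(Px_p)=h(x_p)$ for $p\le q$. Mollify $H$ with uniform error at most $1/q$, compose with $P$, and let $q\to\infty$.

By Case 1, we can therefore choose $L$-Lipschitz $C^1$ functions $g_j$ with
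$$|\Lambda_E(g_j)-\Lambda_E(f_j)|<1/j,\qquad |g_j(x_p)-f_j(x_p)|<1/j\quad(p\le j).$$
Then $g_j\to f$ pointwise, and Case 1 completes the proof. Q.E.D.

The last lemma does not involve $D$. It uses an infimum over paths, in the manner of the width functions in [2] and [3]. Write
$$f'_-(x;v)=\liminf_{\tau\downarrow0}\frac{f(x+\tau v)-f(x)}{\tau}.$$

**Lemma 4.4.** *Let $f$ be bounded and Lipschitz, let $\|v\|=1$, and let $0<\varepsilon<1$. Suppose that $f'_-(x;v)\le0$ on a nonempty compact set $E$. Then there are functions $f_k$, with a common Lipschitz constant, such that $f_k\to f$ pointwise and $f_k^\circ(x;v)\le\varepsilon$ on $E$.*

**Proof.** Let $M=\max(1,\operatorname{Lip}f)$ and $U_k=\{x\mid\operatorname{dist}(x,E)<1/k\}$. Consider polygonal paths whose segments are labelled *cheap* or *ordinary*. A cheap segment must lie in $U_k$ and point in the direction $v$; it costs $\varepsilon$ times its length. An ordinary segment is unrestricted and costs $M$ times its length. Define
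$$f_k(x)=\inf\{f(y)+\text{cost of a path from }y\text{ to }x\},$$
where both $y$ and the path vary.

Then $\inf f\le f_k\le f$. Appending an ordinary segment shows that $f_k$ is $M$-Lipschitz. Appending a cheap segment shows that $f_k^\circ(x;v)\le\varepsilon$ on $E$.

Suppose that $f_k(x)\not\to f(x)$ for some $x$. Then there are $\delta>0$ and, for infinitely many $k$, paths from points $y_k$ to $x$ with

$$f(y_k)+\text{cost}<f(x)-\delta.\tag{4.3}$$

Merge consecutive ordinary segments and delete an initial ordinary segment. These changes preserve (4.3). All vertices now lie in $U_k\cup\{x\}$, so the path lies within $1/k$ of the compact set $\overline{\operatorname{co}}(E\cup\{x\})$. Its length is at most $R=(\sup f-\inf f)/\varepsilon$.

Parametrize the path by arc length as $\gamma_k:[0,R]\to X$, keeping it constant after its end. Let $\Theta_k(s)$ and $\Omega_k(s)$ be the cheap and ordinary lengths traversed by time $s$. By the Arzelà–Ascoli theorem, a subsequence of $(\gamma_k,\Theta_k,\Omega_k)$ converges uniformly to Lipschitz maps $(\gamma,\Theta,\Omega)$. We have $\gamma(R)=x$ and

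$$f(\gamma(0))+M\Omega(R)\le f(x)-\delta,\tag{4.4}$$

$$\|\gamma(s')-\gamma(s)-(\Theta(s')-\Theta(s))v\|\le\Omega(s')-\Omega(s)\qquad(s<s').\tag{4.5}$$

If $\gamma(s)\notin E$, then for large $k$ the paths avoid $U_k$ on a fixed interval around $s$. Thus $\Theta$ is constant near $s$.

Let $s$ be a point where $\Theta$, $\Omega$ and $f\circ\gamma$ are differentiable. By (4.5), as $h\downarrow0$,
$$f(\gamma(s+h))\le f\big(\gamma(s)+h\Theta'(s)v\big)+Mh\Omega'(s)+o(h).$$
Either $\Theta'(s)=0$, or $\Theta'(s)>0$ and $\gamma(s)\in E$. In both cases, subtracting $f(\gamma(s))$, dividing by $h$ and taking the lower limit gives $(f\circ\gamma)'(s)\le M\Omega'(s)$. Integration contradicts (4.4). Q.E.D.

***Proof of Theorem* 4.1.** Suppose first that Assumption 4.1 holds. Fix $f\in\operatorname{Lip}(X)$ and a unit vector $v$. We claim that

$$\langle Df(x),v\rangle\le f'_-(x;v)\qquad\text{for }\nu\text{-almost every }x.\tag{4.6}$$

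Otherwise there are $c\in\mathbb R$, $\varepsilon\in(0,1)$ and a compact set $E$ of positive measure on which
$$f'_-(x;v)\le c,\qquad\langle Df(x),v\rangle\ge c+2\varepsilon.$$
Choose $\ell\in X^*$ with $\ell(v)=1$. Let $g$ be a bounded truncation of $f-c\ell$ that agrees with it near $E$. By Lemma 4.1(ii), $\Lambda_E(g)\ge2\varepsilon\nu(E)$.

Apply Lemma 4.4 to $g$. The resulting functions satisfy $\langle Dg_k(x),v\rangle\le g_k^\circ(x;v)\le\varepsilon$ on $E$. By Lemma 4.3, $\Lambda_E(g)\le\varepsilon\nu(E)$. This contradiction proves (4.6).

Apply (4.6) also to $-f$, using $D(-f)=-Df$ a.e. We obtain
$$\lim_{\tau\downarrow0}\frac{f(x+\tau v)-f(x)}{\tau}=\langle Df(x),v\rangle\qquad\nu\text{-a.e.}$$
Outside one null set, this holds for a countable dense set of unit vectors. Since $f$ is Lipschitz, it then holds for all $v$. Thus $\nabla f$ exists and equals $Df$ $\nu$-a.e. This proves that (c) implies (a), that (d) implies (a) when there is no medial limit, and the final assertions of the theorem.

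Since (b) implies (c) and (d), it remains to deduce (b) from (a). We construct a Borel rule $D_0$ on any separable $X$.

The function $f^\circ(x;v)$ is measurable in $(f,x)$, because the upper limit defining it can be computed over countable sets. Take linearly independent vectors $v_i$ with dense span, and put recursively
$$c_i=\inf_{q_1,\dots,q_{i-1}\in\mathbb Q}\Big[f^\circ\Big(x;v_i+\sum_{j<i}q_jv_j\Big)-\sum_{j<i}q_jc_j\Big].$$
The usual Hahn–Banach extension argument gives $\zeta\in\partial^\uparrow f(x)$ with $\langle\zeta,v_i\rangle=c_i$, and $\zeta$ is weak\* measurable in $(f,x)$.

The set of pairs $(f,x)$ at which $\nabla f(x)$ exists is also measurable. Indeed, it suffices to test existence and additivity of directional derivatives on the rational span of the $v_i$. Let $D_0f(x)=\nabla f(x)$ on this set, and $D_0f(x)=\zeta$ elsewhere. Then $D_0$ is a Borel rule.

Assume (a), and let $(f_t)$ be a Lipschitz integrand. By Fubini's theorem, for $\nu$-almost every $x$ the derivative $\nabla f_t(x)$ exists for almost every $t$. Dominated convergence then gives
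$$\int_TD_0f_t(x)\,d\mu(t)=\nabla F(x)\in\partial^\uparrow F(x).$$
Hence $D_0$ is exact $\nu$-a.e. Q.E.D.

**Corollary 4.2.** *Let $\nu$ be a finite Borel measure on $\mathbb R^n$, and let $\mathcal L^n$ be Lebesgue measure.*

(i) *A Borel rule that is additive $\nu$-a.e. exists if and only if $\nu\ll\mathcal L^n$.*

(ii) *A rule that is exact $\nu$-a.e. exists if and only if $\nu\ll\mathcal L^n$ or a medial limit exists.*

**Proof.** By Rademacher's theorem and its converse [10, Theorem 1.14], all real Lipschitz functions on $\mathbb R^n$ are differentiable $\nu$-a.e. if and only if $\nu\ll\mathcal L^n$. For these functions, Gâteaux and Fréchet differentiability coincide. So Theorem 4.1 proves (i), and proves (ii) when there is no medial limit.

If a medial limit exists, take the exact rule constructed in Theorem 3.1. By (3.2), it satisfies $Df(x)=D[f(x+\cdot)-f(x)](0)$. The functions $f_t(x+\cdot)-f_t(x)$, indexed by $(t,x)$, form a Lipschitz integrand over the completion of $\mu\otimes\nu$. Exactness at $0$ gives the joint measurability required in Definition 4.1(iii). Q.E.D.

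We finish by showing that reflexivity cannot be omitted from Theorem 4.1.

**Example.** *On $X=c_0$ there are a Borel probability measure $\nu$, a Borel rule that is exact $\nu$-a.e., and a Lipschitz function that is Gâteaux differentiable at no point of the support of $\nu$.*

Let $e_0,e_1,\dots$ be the usual basis, and let $\delta_k=1/k!$. We use a version of the classical nondifferentiable Lipschitz curve in $c_0$:
$$W(s)=\sum_{k\ge1}\delta_k\sin(s/\delta_k)\,e_k.$$
Let $W_j$ be its $j$-th partial sum. The maps
$$\Phi(x)=x+W(x_0),\qquad\Phi_j(x)=x+W_j(x_0)$$
are bi-Lipschitz bijections of $c_0$.

Let $\omega$ be the law of $\sum_{k\ge0}\delta_k\eta_ke_k$, where the $\eta_k$ are independent and have a common $C^1$ density $\kappa$ supported in $[-\frac14,\frac14]$. Let $\nu$ and $\nu_j$ be the images of $\omega$ under $\Phi$ and $\Phi_j$.

The function
$$h(x)=\sup_{k\ge1}\big(|x_k-\delta_k\sin(x_0/\delta_k)|-\delta_k/4\big)^+$$
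is nonnegative and $2$-Lipschitz, and it vanishes on $\operatorname{supp}\nu$. Given $x\in\operatorname{supp}\nu$ and $k\ge1$, choose $\tau\in(0,2\pi\delta_k]$ so that $\sin((x_0+\tau)/\delta_k)$ differs from $\sin(x_0/\delta_k)$ by at least one. Then
$$h(x+\tau e_0)\ge\delta_k/2\ge\tau/(4\pi).$$
Since $x$ minimizes $h$, the function $h$ is not Gâteaux differentiable at $x$.

We now construct the rule. Let $f$ be $L$-Lipschitz, and put $g=f\circ\Phi$. Applying Rademacher's and Fubini's theorems to each finite set of coordinates shows that $\nabla g(p)$ exists for $\omega$-almost every $p$. At $x=\Phi(p)$, for such $p$, define

$$\langle Rf(x),u\rangle=\lim_j\langle\nabla g(p),\,u-u_0W_j'(p_0)\rangle.\tag{4.7}$$

The limit exists because $\nabla g(p)\in\ell^1$. Its terms are bounded by $4L\|u\|$.

We claim that $Rf\in\partial^\uparrow f$ $\nu$-a.e. Put $f_j=g\circ\Phi_j^{-1}$, so that
$$f_j(x)=f\big(x+(W-W_j)(x_0)\big),\qquad\sup|f_j-f|\le L/(j+1)!.$$
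The $j$-th term in (4.7) is the directional derivative $\partial_uf_j(\Phi_j(p))$.

Fix a finitely supported vector $u$ and a bounded Lipschitz function $\phi\ge0$. The measure $\nu_j$ is the product of a probability on the coordinates beyond $j$ and a measure on $\mathbb R^{j+1}$ with density
$$q_j(x)=\kappa(x_0)\prod_{k=1}^j\delta_k^{-1}\kappa\big(x_k/\delta_k-\sin(x_0/\delta_k)\big).$$
For large $j$,
$$\int|\partial_uq_j|\le2\|u\|\,\|\kappa'\|_1\sum_{k\le j}k!=O(j!).$$
Integration by parts therefore gives $\int\phi\,\partial_u(f_j-f)\,d\nu_j=O(1/j)$. By dominated convergence, Fatou's lemma and upper semicontinuity of $f^\circ(\cdot\,;u)$,

$$\begin{aligned}\int\phi\,\langle Rf,u\rangle\,d\nu&=\lim_j\int\phi\,\partial_uf_j\,d\nu_j=\lim_j\int\phi\,\partial_uf\,d\nu_j\\&\le\limsup_j\int\phi(\Phi_jp)\,f^\circ(\Phi_jp;u)\,d\omega(p)\le\int\phi\,f^\circ(\cdot\,;u)\,d\nu.\end{aligned}$$

Thus $\langle Rf,u\rangle\le f^\circ(\cdot\,;u)$ $\nu$-a.e. Letting $u$ range over the finitely supported rational vectors proves the claim.

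Set $Df(x)=Rf(x)$ when $Rf(x)$ is defined and belongs to $\partial^\uparrow f(x)$, and set $Df(x)=D_0f(x)$ otherwise. This is a Borel rule, and $Df=Rf$ $\nu$-a.e. for each $f$. For a Lipschitz integrand, Fubini's theorem and dominated convergence, applied first to $\nabla(f_t\circ\Phi)$ and then to (4.7), give
$$\int_TDf_t(x)\,d\mu(t)=\int_TRf_t(x)\,d\mu(t)=RF(x)=DF(x)\qquad\nu\text{-a.e.}$$
So $D$ is exact $\nu$-a.e. Q.E.D.
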